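# Subquadratic algorithms for least squares problems with Kronecker lower subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a least squares problem whose matrix consists of $N$ columns of a Kronecker product, indexed by a lower set. Leverage score sampling reduces it to about $N\log N$ rows, but the reduced matrix is dense and has quadratic size. We show that the same accuracy can be reached from $N\,\mathrm{polylog}\,N$ entries of the right-hand side in time $\tilde O(\nu^6N^{1.9})$, where $\nu$ is the total number of columns of the factors. This holds for every lower set, arbitrary factors, and any number $D$ of factors. A second algorithm takes time $DN^{1+o(1)}$ when every box in the lower set has size $N^{o(1)}$ and the first column of each factor has no zeros. Both algorithms draw correlated rows. For independently drawn rows, we show that one product with the sampled matrix needs time $N^{2-o(1)}$, unless the Orthogonal Vectors conjecture fails.

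**Keywords:** Least squares, Kronecker product, Lower sets, Leverage score sampling, Fast transforms

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, with $M$ too large for $b$ to be read in full. Given $0<\epsilon\le1$, we seek $\tilde x$ such that

$$\|A\tilde x-b\|^2\le(1+\epsilon)\min_x\|Ax-b\|^2. \tag{1}$$

In high-dimensional polynomial approximation, $A$ consists of the columns of a Kronecker product $\bigotimes_{d=1}^DA^{(d)}$ whose multi-indices lie in a lower set $\mathcal J$. Malik, Xu, Cheng, Becker, Doostan and Narayan [1] showed how to draw a row from the exact leverage score distribution of such a matrix in $O(D)$ operations. It is standard that $O(N\log N+N/\epsilon)$ independent draws suffice for (1); see [2, 3].

The remaining cost lies in the solve. The sampled matrix has more than $N^2$ entries, so even a perfectly preconditioned iteration takes quadratic time. For a general lower set, one has had to choose between two methods:

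1. least squares on independent rows, which satisfies (1) but takes quadratic time;
2. interpolation on a sparse grid, which is fast but does not satisfy (1).

This paper obtains (1) in subquadratic time with nearly the same number of samples.

### 1.1 Contributions

Write $A^{(d)}\in\mathbb R^{M_d\times N_d}$ and $\nu=\sum_dN_d$. The running times below exclude a setup cost of $O(\sum_dM_dN_d^2)$, which [1] also incurs.

- **Every lower set.** We attain (1) from $\tilde O(N/\epsilon)$ entries of $b$ in time $\tilde O(\nu^6N^{1.9}/\epsilon)$ (Theorem 3.1). When $\nu=N^{o(1)}$, the exponent is $1.9+o(1)$. To our knowledge, no subquadratic algorithm was known for this class.
- **Lower sets with small boxes.** We attain (1) from $N^{1+o(1)}/\epsilon$ entries in time $DN^{1+o(1)}/\epsilon$ (Theorem 3.2). This covers any $N$ tensor product orthogonal polynomials of degree $o(\log N)$, under any product measure on a finite grid.
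- **A barrier for independent rows.** Under the Orthogonal Vectors conjecture, the matrix sampled as in [1] admits no truly subquadratic matrix–vector product (Theorem 3.3). The hard instances lie in both regimes above.

### 1.2 Related Work

**Full Kronecker products.** Diao et al. [4] use leverage score sampling for Kronecker regression. Fahrbach, Fu and Ghadiri [5] reach time $\tilde O(N^{1.626}/\epsilon)$ for balanced factors by rectangular matrix multiplication. This bound relies on the column set being a Cartesian product. For a lower set, the projections onto the two halves of the coordinates can both have size $N^{1-o(1)}$, and the saving disappears.

**Fourier and Chebyshev bases.** Hashing estimates prescribed Fourier coefficients in nearly linear time [6], and also gives fast sparse Walsh–Hadamard transforms [7]. Subsampled lattices combine few samples with an FFT on the full lattice, whose size can be quadratic [8]. Kämmerer [9] constructs Chebyshev node sets that admit fast transforms. For lower sets they have $\tilde O(N^{\log_23})$ nodes and guarantee unique reconstruction. These methods use a group structure that general factors lack.

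**Sparse grids.** Interpolation on arbitrary lower sets is studied in [10]. Fast triangular transforms on such sets appear in [11, 12].

**Borrowed techniques.** Repeated Monte Carlo correction of a residual comes from [13, 14]. We also use color coding [15], affine hashing as in [7], and lists of heavy partial indices in the spirit of [16]. The hardness proof follows the worst-case to average-case method of [17].

## 2 Preliminaries

### 2.1 Lower Column Subsets and Their Leverage Scores

A set $\mathcal J\subseteq\prod_d[N_d]$ is *lower* if $\alpha\in\mathcal J$ and $\mathbf 1\le\beta\le\alpha$ imply $\beta\in\mathcal J$. It is given as a list of $N\ge2$ multi-indices. We discard unused columns of the factors, so $N_d\le N$. The *support* of $\alpha$ is $\{d:\alpha_d>1\}$. Put

$$k=\max_{\alpha\in\mathcal J}|\operatorname{supp}\alpha|,\qquad \delta=\max_{\alpha\in\mathcal J}\sum_d(\alpha_d-1),\qquad B=\max_{\alpha\in\mathcal J}\prod_d\alpha_d,\qquad L=\lceil\log_2N\rceil .$$

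Thus $B$ is the size of the largest box in $\mathcal J$. We have $2^k\le B\le N$ and $\delta\le\min(\nu,B)$.

Each factor has full column rank, with thin QR decomposition $A^{(d)}=Q^{(d)}R^{(d)}$. Let $q^{(d)}_a$ be the $a$-th column of $Q^{(d)}$. For a row $m=(m_1,\dots,m_D)$, set $q_\alpha(m)=\prod_dq^{(d)}_{\alpha_d}(m_d)$.

**Proposition 2.1** ([1, Section 3]). *The matrix $Q=[q_\alpha]_{\alpha\in\mathcal J}$ has orthonormal columns, and $A=QR$ with $R=(\bigotimes_dR^{(d)})_{\mathcal J,\mathcal J}$. The leverage scores of $A$ are $\tau(m)=\sum_{\alpha\in\mathcal J}q_\alpha(m)^2$.*

The two-step sampler of [1] picks $\alpha$ uniformly and then draws $m$ from the product distribution $q_\alpha^2$. The same procedure samples every mixture of the $q_\alpha^2$ used below.

Put $c^\ast=Q^\top b$ and $\mathrm{OPT}=\|b-Qc^\ast\|$. Since

$$\|b-Qc\|^2=\mathrm{OPT}^2+\|c-c^\ast\|^2, \tag{2}$$

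it suffices to find $c$ with $\|c-c^\ast\|^2\le\epsilon\,\mathrm{OPT}^2$ and return $\tilde x=R^{-1}c$.

### 2.2 Estimators

Time is counted in exact real operations. Random draws, reading an entry of $b$, and operations on dyadic intervals have unit cost. The notation $\tilde O$ hides powers of $\log(N\nu/\epsilon)$.

**Definition 2.2** (Estimator). A *$(\kappa,s,t)$-estimator* is a random matrix $T\in\mathbb R^{N\times M}$, drawn without looking at $b$, with the following properties.

1. $\mathbb ET=Q^\top$, and $T$ has *variance* at most $\kappa$, meaning that $\mathbb E\|(T-\mathbb ET)r\|^2\le\kappa\|r\|^2$ for all $r$.
2. The expected number of nonzero columns of $T$ is at most $s$.
3. A random *cost* with mean at most $t$ bounds the time to draw $T$ and the time to compute $T(b-Qc)$ for any given $c$.

Averaging $h$ independent copies gives a $(\kappa/h,hs,O(ht))$-estimator. A single leverage score sample has variance at most $N$ and cost $O(DN)$. Our task is to bring the product of variance and cost below $N^2$.

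## 3 Our Contribution: Fast Solvers for Kronecker Lower Subsets

### 3.1 Algorithm and Main Results

**Theorem 3.1** (Subquadratic Time for Every Lower Set). *For arbitrary factors of full column rank and any lower set, a randomized algorithm satisfies (1) with probability at least $0.9$. It reads $O(\epsilon^{-1}N\log^9N)$ entries of $b$, chosen nonadaptively, and takes time*

$$\tilde O\big(\nu^6N^{19/10}/\epsilon\big).$$

**Theorem 3.2** (Almost Linear Time for Small Boxes). *Suppose also that the first column of each factor has no zero entry. Then a randomized algorithm satisfies (1) with probability at least $0.9$, reads $\tilde O(B^{12}N/\epsilon)$ entries of $b$ nonadaptively, and takes time*

$$\tilde O\Big(B^{15}\tbinom{L+k}{k}DN/\epsilon\Big).$$

*If $B=N^{o(1)}$, then $B^{15}\binom{L+k}{k}=N^{o(1)}$.*

The Orthogonal Vectors problem asks whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair, one vector from each set. The Orthogonal Vectors conjecture says that no $\gamma>0$ allows randomized time $O(n^{2-\gamma})$ for every constant $C$. It follows from the randomized strong exponential time hypothesis [18].

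**Theorem 3.3** (Barrier for Independent Rows). *Consider integer factors with two columns, a lower set, a vector $x\in\{0,1\}^N$, and $4N$ independent leverage score samples. Suppose that, for some $0<\gamma<1$, a word RAM algorithm computes the sampled entries of $Ax$ with probability $0.99$ in time $N^{2-\gamma}$ times a polynomial in the bit size of the factors. Then the Orthogonal Vectors conjecture is false. This holds even if the algorithm only handles instances with $\nu,B=N^{o(1)}$ and constant first columns.*

Theorems 3.1 and 3.2 use the same outer iteration with different estimators.

> **Algorithm 1.** Input: the factors, $\mathcal J$, $\epsilon$, and access to $b$.
>
> 1. Interpolate $b$ at $N$ random rows, as described in Section 3.2, to obtain coefficients $c$.
> 2. Draw independent estimators $T_1,\dots,T_{L+1}$ of variance at most $\epsilon/400$. Read the entries of $b$ that they need.
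> 3. Repeat $O(\delta+\log(N/\epsilon))$ times: for $i=1,\dots,L+1$, set $c\leftarrow c+T_i(b-Qc)$.
> 4. Return $\tilde x=R^{-1}c$.

**Proposition 3.4** (From Estimators to Solvers). *Given an $(\epsilon/400,s,t)$-estimator, Algorithm 1 satisfies (1) with probability at least $0.9$, using $O(N+s\log N)$ entries of $b$ and time $\tilde O(\delta(t+DN))$.*

### 3.2 Proofs: The Outer Iteration

Given nodes $y^{(d)}_a\in[M_d]$, write $y_\alpha=(y^{(1)}_{\alpha_1},\dots,y^{(D)}_{\alpha_D})$. The rows $y_\alpha$, $\alpha\in\mathcal J$, form a *sparse grid*. Part (a) below is known [11, 12].

**Proposition 3.5** (Transforms).

*(a) Let the matrices $G^{(d)}\in\mathbb R^{N_d\times N_d}$ be all lower triangular or all upper triangular. Then $(\bigotimes_dG^{(d)})_{\mathcal J,\mathcal J}$, and its inverse if it exists, can be applied in time $\tilde O((D+\delta)N)$.*

*(b) Suppose that $q^{(d)}_1(y^{(d)}_1)\ne0$ for all $d$, and let $e\in\{1,2\}$. Then the sums $\sum_{\beta\in\mathcal J}c_\beta q_\beta(y_\alpha)^e$, for all $\alpha\in\mathcal J$, can be computed in total time $\tilde O(\nu^2N)$.*

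*Proof.* (a) Since $\mathcal J$ is lower, restriction to $\mathcal J\times\mathcal J$ respects products of such triangular Kronecker matrices. We may therefore treat one coordinate at a time, multiplying or solving along the lines of $\mathcal J$ in that direction. This takes $O(\sum_\alpha\sum_d\alpha_d)$ operations, plus $\tilde O(DN)$ to find the lines.

(b) We must apply $(\bigotimes_dG^{(d)})_{\mathcal J,\mathcal J}$, where $G^{(d)}_{a,a'}=q^{(d)}_{a'}(y^{(d)}_a)^e$. Suppose first that each $G^{(d)}$ has an LU decomposition. The $(\alpha,\beta)$ entry of the product of the two triangular Kronecker matrices involves only intermediate indices $\gamma\le\alpha$, which lie in $\mathcal J$. So two applications of (a) suffice. The decompositions cost $O(\sum_dN_d^3)=O(\nu^2N)$.

In general, add $z\cdot\mathrm{diag}(0,1,\dots,1)$ to each $G^{(d)}$. The leading $a\times a$ minor has top term $G^{(d)}_{1,1}z^{a-1}\neq0$, so LU decompositions exist for all but finitely many $z$. Each output is a polynomial in $z$ of degree at most $k\le L$. Evaluate it at $L+1$ random values of $z$ and interpolate to $z=0$. ∎

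*Proof of Proposition 3.4.* We first define the interpolant. Fix a coordinate and drop the superscript $d$. Start from $E_0=I$. For $a=1,\dots,N_d$, put $\psi_a=E_{a-1}q_a$, draw $y_a$ from $\psi_a^2/\|\psi_a\|^2$, and set

$$\Delta_av=\frac{(E_{a-1}v)(y_a)}{\psi_a(y_a)}\,\psi_a,\qquad E_a=E_{a-1}-\Delta_a .$$

This is Gaussian elimination with random pivots, and it fits in the setup cost. By induction, $\psi_a-q_a\in\operatorname{span}(q_1,\dots,q_{a-1})$ and $\psi_a$ vanishes at $y_1,\dots,y_{a-1}$. Also, $\Delta_a\psi_{a'}$ equals $\psi_a$ if $a'=a$, and $0$ otherwise.

Hence $\mathcal I=\sum_{\alpha\in\mathcal J}\bigotimes_d\Delta^{(d)}_{\alpha_d}$ is a projection onto the range of $Q$. Define $c_0$ by $Qc_0=\mathcal Ib$. It is obtained from the values $b(y_\alpha)$ by a lower triangular solve and an upper triangular change of basis, both covered by Proposition 3.5(a).

Condition on $y_1,\dots,y_{a-1}$ and put $u=E_{a-1}v$. Then $\mathbb E\|\Delta_av\|^2\le\|u\|^2$, and $\mathbb E\Delta_av$ is the orthogonal projection of $u$ onto $\psi_a$. Therefore $\mathbb E\|E_av\|^2\le2\|u\|^2$. It follows that $\mathbb E[\Delta_a^\top\Delta_a]\preceq2^{a-1}I$. The coordinates are independent, so

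$$\mathbb E\|c_0-c^\ast\|^2=\mathbb E\|\mathcal I(b-Qc^\ast)\|^2\le N^22^\delta\,\mathrm{OPT}^2 .$$

Now put $\eta=\epsilon/400$. One update sends the error $c-c^\ast$ to $(T_i-Q^\top)(b-Qc)$. A pass through all $L+1$ updates sends it to $Z(c-c^\ast)+w$, where $Z=\prod_i(I-T_iQ)$ and $w$ is the error after one pass started at $c^\ast$. Independence and (2) give

$$\mathbb E\|Z\|_F^2\le N\eta^{L+1}\le\eta,\qquad \mathbb E\|w\|^2\le\frac{\eta}{1-\eta}\,\mathrm{OPT}^2 .$$

By Markov's inequality, with probability at least $0.93$,

$$\|Z\|\le\tfrac12,\qquad \|w\|\le\tfrac14\sqrt\epsilon\,\mathrm{OPT},\qquad\|c_0-c^\ast\|\le10N2^\delta\,\mathrm{OPT}.$$

Every pass uses the same $Z$ and $w$. After $i$ passes the error is thus at most $2\|w\|+2^{-i}\|c_0-c^\ast\|$. This is at most $\sqrt\epsilon\,\mathrm{OPT}$ for some $i=O(\delta+\log(N/\epsilon))$. Finally, we abort if the total cost or the number of entries exceeds $100$ times the bound on its mean. This adds at most $0.02$ to the failure probability. ∎

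### 3.3 Proofs: Arbitrary Lower Sets

We can evaluate $Qc$ quickly on two kinds of row sets. On sparse grids we use Proposition 3.5. On products of two sets of partial rows we use fast matrix multiplication. We will show that sparse grids have small variance on the rows where the leverage distribution is far from a product across some cut, and that product sets have small variance on all other rows.

**Groups.** Suppose that the coordinates are partitioned into ordered groups $1,\dots,g$, possibly empty, with $g\le L^2$. A multi-index is *colorful* if its support meets each group at most once. Subscripts such as ${\le}j$ and ${>}j$ denote restriction to the corresponding groups. For example, $q_{\alpha,\le j}(m)$ is the product of those factors of $q_\alpha(m)$ that belong to groups $1,\dots,j$. We call $\alpha_{>j}$ a *suffix*.

The restriction of a colorful index to group $j$ takes at most $\nu$ values. Let $\rho_j$ be the average of the squares of the corresponding unit vectors. Then $\rho_j$ is a distribution on the rows of group $j$, and the sum of these squares is at most $\nu\rho_j$.

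For a nonempty set $\Gamma$ of colorful indices, put

$$P=\frac1{|\Gamma|}\sum_{\alpha\in\Gamma}q_\alpha^2 .$$

Its marginals are $P_{\le j}=|\Gamma|^{-1}\sum_\alpha q_{\alpha,\le j}^2$, and similarly $P_{<j}$ and $P_{>j}$. For $0\le j<g$, define the distributions $p_j=P_{<j}\,\rho_j$, with $p_0=1$, and $p_j'=\rho_{j+1}P_{>j+1}$. They satisfy

$$P_{\le j}\le\nu p_j,\qquad P_{>j}\le\nu p_j'. \tag{3}$$

In the sums below, terms with a zero denominator also have a zero numerator and are omitted.

**Weights.** Every random map in this subsection has the form

$$Tr=\sum_sw_s\,r(m^s)\,v^s,\qquad w_s\ge0,\quad |v^s_\alpha|\le|q_\alpha(m^s)|. \tag{4}$$

It has *weight* $a$ if $\mathbb E\sum_sw_s\mathbf 1[m^s=m]\le a$ for every row $m$. Averaging copies preserves the weight.

**Subproblems.** Put $n=\nu N^{4/5}$ and $\lambda=n^{1/4}$. A *subproblem* consists of a fixed partial row on some initial groups and a set $\Gamma$ of at most $n$ suffixes, on the remaining groups, of colorful members of $\mathcal J$. Within a subproblem we drop the fixed groups from the notation and number the others $1,\dots,g$. The goal is to estimate $Q_\Gamma^\top$, where $Q_\Gamma=[q_\alpha]_{\alpha\in\Gamma}$.

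The *cost* of a map (4) for a subproblem covers three tasks:

- drawing the map;
- evaluating $Qc$ and $\tau$ of the full problem at its rows;
- forming the sum (4), with arbitrary numbers in place of the $r(m^s)$.

Substituting the fixed partial row takes time $\tilde O(DN)$. It turns $Qc$ and $\tau$ into linear combinations of the $q_\beta$ and of the $q_\beta^2$, respectively. Here $\beta$ ranges over the projection of $\mathcal J$ onto the remaining groups. This projection is a lower set of size at most $N$ that contains $\Gamma$.

For a subproblem, define the set of *dependent rows*

$$\mathcal C=\{m:\ P(m)>\lambda\,P_{\le j}(m)P_{>j}(m)\ \text{ for some }1\le j<g\}.$$

**Proposition 3.6** (Dependent Rows). *Every subproblem has a map of the form (4) with mean $Q_\Gamma^\top\operatorname{diag}(\mathbf 1_{\mathcal C})$, variance at most $1$, weight $1$, and expected cost $\tilde O(\nu^4N^{17/10})$.*

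*Proof.* Define $a(m)\in\mathbb R^\Gamma$ by $a_\beta(m)=\mathbf 1_{\mathcal C}(m)\,q_\beta(m)/\sqrt{|\Gamma|P(m)}$. Then $\|a(m)\|\le1$. Write $|a|$ for the entrywise absolute value, and let $h=\lceil\sqrt\lambda\,\rceil$.

One *trial* proceeds as follows. Draw all nodes $y^{(d)}_i$ independently, each from $(q^{(d)}_i)^2$. Draw $\alpha^1,\dots,\alpha^h$ independently and uniformly from $\Gamma$, and put $m^s=y_{\alpha^s}$. Each $m^s$ has distribution $P$. Accept the trial with probability

$$\zeta=\min\Big\{1,\ \frac1h\Big(1+\sum_{s\ne s'}\big\langle|a(m^s)|,|a(m^{s'})|\big\rangle\Big)\Big\},$$

and set

$$Tr=\frac{\mathbf 1[\text{accept}]}{h\zeta}\sum_{s=1}^h\sqrt{\frac{|\Gamma|}{P(m^s)}}\;r(m^s)\,a(m^s).$$

This map has the required mean. It has weight $1$, with $w_s=\mathbf 1[\text{accept}]/(h\zeta P(m^s))$. The Gram matrix of the vectors $a(m^s)$ has norm at most $h\zeta$. Hence

$$\mathbb E\|Tr\|^2\le\mathbb E\Big[\zeta\cdot\frac{h\zeta}{(h\zeta)^2}\sum_s\frac{|\Gamma|\,r(m^s)^2}{P(m^s)}\Big]\le n\|r\|^2 .$$

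The average of $\lceil n\rceil$ trials therefore has variance at most $1$.

We now show that few trials are accepted. Put

$$C_j(\alpha,\beta)=\sum_{m_{\le j}}\frac{q_{\alpha,\le j}^2\,q_{\beta,\le j}^2}{P_{\le j}},\qquad C_j'(\alpha,\beta)=\sum_{m_{>j}}\frac{q_{\alpha,>j}^2\,q_{\beta,>j}^2}{P_{>j}} .$$

For fixed $\beta$, each of these has mean $1$ over uniform $\alpha\in\Gamma$. The row $y_\alpha$ has distribution $q_\alpha^2$, so the definition of $\mathcal C$ gives

$$\mathbb E_y\,a_\beta(y_\alpha)^2=\sum_{m\in\mathcal C}\frac{q_\alpha(m)^2q_\beta(m)^2}{|\Gamma|P(m)}\le\frac1{\lambda|\Gamma|}\sum_jC_j(\alpha,\beta)\,C_j'(\alpha,\beta).$$

By Minkowski's inequality and $\sqrt{C_jC_j'}\le(C_j+C_j')/2$,

$$\Big(\mathbb E_y\big(\mathbb E_\alpha|a_\beta(y_\alpha)|\big)^2\Big)^{1/2}\le\mathbb E_\alpha\big(\mathbb E_y\,a_\beta(y_\alpha)^2\big)^{1/2}\le\frac g{\sqrt{\lambda|\Gamma|}} .$$

Square this and sum over $\beta\in\Gamma$. For $s\ne s'$ we obtain

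$$\mathbb E\big\langle|a(m^s)|,|a(m^{s'})|\big\rangle\le g^2/\lambda .$$

Thus $\mathbb E\zeta\le1/h+hg^2/\lambda=\tilde O(n^{-1/8})$.

The sum in $\zeta$ equals $\|\sum_s|a(m^s)|\|^2-\sum_s\|a(m^s)\|^2$, so a trial takes time $\tilde O(\nu hn)$. Only accepted trials need $Qc$ and $\tau$. The rows of a trial lie on one sparse grid, so Proposition 3.5(b) applies. The expected total cost is

$$\tilde O\big(\nu n^{17/8}+n^{7/8}\nu^2N\big)=\tilde O(\nu^4N^{17/10}).\qquad∎$$

**Proposition 3.7** (Remaining Rows). *Every subproblem has a map of the form (4) with mean $Q_\Gamma^\top\operatorname{diag}(1-\mathbf 1_{\mathcal C})$, variance at most $1$, weight $g$, and cost $\tilde O(\nu^4N^{17/10})$.*

*Proof.* Put $\tilde r=(1-\mathbf 1_{\mathcal C})r$. If $|\Gamma|\le\lambda$, it suffices to average $(q_\alpha(m))_{\alpha\in\Gamma}\,\tilde r(m)/P(m)$ over $\lceil\lambda\rceil$ independent rows drawn from $P$. Assume from now on that $|\Gamma|>\lambda$.

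*Choice of a cut.* Let $n_j(\alpha)$ be the number of $\beta\in\Gamma$ with $\beta_{>j}=\alpha_{>j}$. It is nondecreasing in $j$, with $n_0=1$ and $n_g=|\Gamma|$. Let $H_j(\alpha,m)$ be the event

$$q_{\alpha,\le j}(m)^2>\lambda^2P_{\le j}(m).$$

The event $H_0$ never occurs. Define $\sigma(\alpha,m)$ as the least $j\ge0$ for which $H_j$ occurs or $n_{j+1}(\alpha)>\lambda$. Then $\sigma<g$, and the event $\sigma=j$ depends only on $\alpha$ and $m_{\le j}$.

Fix $j$ and write $m=(u,v)$, with $u=m_{\le j}$ and $v=m_{>j}$. Define $X(u,v)\in\mathbb R^\Gamma$ by

$$X_\alpha(u,v)=\frac{\mathbf 1[\sigma(\alpha,u)=j]\;q_\alpha(u,v)\,\tilde r(u,v)}{p_j(u)\,p_j'(v)} .$$

Let $K=\lceil\lambda^2\rceil$. Draw $u^1,\dots,u^K$ from $p_j$ and $v^1,\dots,v^K$ from $p_j'$, all independently. Set $T_jr=K^{-2}\sum_{s,t}X(u^s,v^t)$. With independent draws for each $j$, the map $\sum_jT_j$ has the required mean and weight.

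Two terms of $T_jr$ are independent unless they share an index. Therefore

$$\mathbb E\|T_jr-\mathbb ET_jr\|^2\le\frac{V_1+V_2}K+\frac{V_3}{K^2}, \tag{5}$$

where $V_1=\mathbb E_u\|\mathbb E_vX\|^2$, $V_2=\mathbb E_v\|\mathbb E_uX\|^2$ and $V_3=\mathbb E\|X\|^2$.

*Bound on $V_3$.* Outside $\mathcal C$, (3) gives $\sum_\alpha q_\alpha^2\le nP\le\nu^2\lambda^5p_jp_j'$. Hence $V_3\le\nu^2\lambda^5\|r\|^2$.

*Bound on $V_1$.* If $\sigma(\alpha,u)=j\ge1$, then neither stopping condition held at $j-1$. So $n_j(\alpha)\le\lambda$ and

$$q_{\alpha,\le j}(u)^2\le\nu\rho_j\,q_{\alpha,<j}(u)^2\le\nu\lambda^2p_j(u).$$

For $j=0$, the bounds $n_j\le\lambda$ and $q_{\alpha,\le j}^2\le\nu\lambda^2p_j$ hold trivially. Each suffix thus occurs at most $\lambda$ times in the inner sum below, and Bessel's inequality gives

$$V_1=\sum_u\ \sum_{\alpha:\,\sigma(\alpha,u)=j}\frac{q_{\alpha,\le j}(u)^2}{p_j(u)}\,\big\langle q_{\alpha,>j},\tilde r(u,\cdot)\big\rangle^2\le\nu\lambda^3\|r\|^2 .$$

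*Bound on $V_2$.* The indicator of $\sigma=j$ destroys orthogonality in $u$, so we separate its dependence on $u$. Let $\Gamma_j=\{\alpha:n_j(\alpha)\le\lambda<n_{j+1}(\alpha)\}$. Then

$$\big|\mathbf 1[\sigma=j]-\mathbf 1[\alpha\in\Gamma_j]\big|\le\sum_{i=1}^j\mathbf 1[H_i].$$

Consequently $V_2\le g\,(Z_0+Z_1+\dots+Z_j)$, where

$$Z_0=\sum_v\sum_{\alpha\in\Gamma_j}\frac{q_{\alpha,>j}(v)^2}{p_j'(v)}\big\langle q_{\alpha,\le j},\tilde r(\cdot,v)\big\rangle^2,$$

$$Z_i=\sum_v\frac1{p_j'(v)}\sum_{\alpha\in\Gamma}\Big(\sum_u\mathbf 1[H_i]\,|q_\alpha(u,v)\,\tilde r(u,v)|\Big)^2\qquad(1\le i\le j).$$

For $\alpha\in\Gamma_j$, the suffix $\alpha_{>j+1}$ is shared by more than $\lambda$ members of $\Gamma$. Summing over the distinct suffixes $\gamma=\alpha_{>j}$ with $\alpha\in\Gamma_j$, we get

$$\sum_\gamma q_\gamma(v)^2\le\nu\rho_{j+1}\cdot\frac n\lambda P_{>j+1}=\nu\lambda^3p_j'(v).$$

For each $\gamma$, apply Bessel's inequality in $u$ to the indices with suffix $\gamma$. This gives $Z_0\le\nu\lambda^3\|r\|^2$.

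Now let $i\ge1$, and fix $\alpha$ and $v$ with $P_{>j}(v)>0$. The function

$$\pi(u)=q_{\alpha,\le i}(m)^2\,\frac{P_{>i}(m)}{P_{>j}(v)}$$

is a probability distribution in $u$, and it is positive wherever $q_\alpha(u,v)\ne0$. By Cauchy–Schwarz and the definition of $H_i$,

$$\Big(\sum_u\mathbf 1[H_i]\,|q_\alpha\tilde r|\Big)^2\le\sum_u\frac{\mathbf 1[H_i]\,q_\alpha^2\,\tilde r^2}{\pi(u)}\le\frac{P_{>j}(v)}{\lambda^2}\sum_u\frac{q_\alpha^2\,\tilde r^2}{P_{\le i}P_{>i}} .$$

Outside $\mathcal C$ we have $\sum_\alpha q_\alpha^2\le\lambda^5P_{\le i}P_{>i}$. Together with (3), this gives $Z_i\le\nu\lambda^3\|r\|^2$. Hence $V_2\le g^2\nu\lambda^3\|r\|^2$.

By (5), $\sum_jT_j$ has variance $O(g^3\nu^2\lambda)$. Averaging $\tilde O(\nu^2\lambda)$ copies reduces it to $1$.

*Cost.* Consider one grid $\{(u^s,v^t)\}$. The values on it of each of $Qc$, $\tau$, $P$, $P_{\le i}$ and $P_{>i}$ form the product of a $K\times N$ matrix and an $N\times K$ matrix. These matrices can be built in time $\tilde O(\nu KN)$.

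To form the sum (4), multiply the $K\times K$ matrix of weighted data by the matrix $[q_{\alpha,>j}(v^t)]_{t,\alpha}$. Then take one inner product in $s$ for each $\alpha$. This is valid because the event $\sigma=j$ does not depend on $v$.

Le Gall and Urrutia [19, Table 3] show that a $p\times p^{2.5}$ matrix and a $p^{2.5}\times p$ matrix can be multiplied in $O(p^{3.73})$ operations. The same bound holds when the three dimensions are permuted. Take $p=N^{2/5}$. Since $K=O(\sqrt\nu\,p)$, each of our products costs $O(\nu N^{3/2})$. The total cost is

$$\tilde O\big(\nu^2\lambda\,(\nu N^{3/2}+\nu KN)\big)=\tilde O(\nu^4N^{17/10}).\qquad∎$$

*Proof of Theorem 3.1.* We reduce the full problem to subproblems, and then discard most of the sampled rows.

*Coloring.* Assign the coordinates independently and uniformly to $g=L^2$ groups. Each $\alpha\in\mathcal J$ is colorful with probability

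$$\chi_\alpha=\prod_{0\le i<|\operatorname{supp}\alpha|}(1-i/g)\ge\tfrac12 .$$

Let $\Lambda$ be the set of colorful members of $\mathcal J$. In this proof, $P$ and $p_j$ refer to $\Lambda$. For any subproblem, the sum of independent maps from Propositions 3.6 and 3.7 has mean $Q_\Gamma^\top$, weight $g+1$, and second moment at most $3\|r\|^2$.

*Reduction to subproblems.* If $|\Lambda|\le n$, treat $\Lambda$ as a single subproblem with no fixed groups. Otherwise put $U=N^{1/5}$ and, for $1\le j\le g$,

$$W_j(\alpha,m)=\sum_{\beta\in\Lambda:\ \beta_{>j}=\alpha_{>j}}\frac{q_{\beta,<j}(m)^2}{P_{<j}(m)} .$$

Let $\theta(\alpha,m)$ be the least $j\ge0$ with $W_{j+1}>U$. It exists whenever $q_\alpha(m)\neq0$, because $W_g=|\Lambda|>U$. The event $\theta=j$ depends only on $\alpha$ and $u=m_{\le j}$.

The values of $W_{j+1}$ at the distinct suffixes $\alpha_{>j+1}$ sum to $|\Lambda|$, so at most $N/U$ of them exceed $U$. Hence the set

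$$\Gamma(u)=\{\alpha_{>j}:\ \alpha\in\Lambda,\ \theta(\alpha,u)=j\}$$

has at most $\nu N/U=n$ elements.

For each $0\le j<g$, draw $u$ from $p_j$ and let $T^u$ be the map for the subproblem $(u,\Gamma(u))$. Define

$$(S_jr)_\alpha=\mathbf 1[\theta(\alpha,u)=j]\;\frac{q_{\alpha,\le j}(u)}{p_j(u)}\;\big(T^ur(u,\cdot)\big)_{\alpha_{>j}},$$

with $S_j=0$ if $P_{\le j}(u)=0$ or $\Gamma(u)$ is empty. Its mean is $\sum_m\mathbf 1[\theta(\alpha,m)=j]\,q_\alpha(m)r(m)$. Thus $\sum_jS_j$ has mean $Q_\Lambda^\top$.

For $j\ge1$, the event $\theta=j$ implies $W_j\le U$. So for each $\gamma\in\Gamma(u)$,

$$\sum_{\beta\in\Lambda:\ \beta_{>j}=\gamma}q_{\beta,\le j}(u)^2\le\nu\rho_j\cdot UP_{<j}=\nu U\,p_j(u).$$

For $j=0$ the sum equals $1$, and the same final bound holds. It follows that $\mathbb E\|S_jr\|^2\le3\nu U\|r\|^2$.

Divide coordinate $\alpha\in\Lambda$ of the resulting map by $\chi_\alpha$, and set the other coordinates to zero. Averaging also over the coloring, we obtain a map of the form (4) with mean $Q^\top$, variance $\tilde O(\nu U)$, weight $a=2g(g+1)$, and expected cost $\tilde O(\nu^4N^{17/10})$.

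Put $\eta=\epsilon/800$. Averaging $\tilde O(\nu U/\eta)$ copies gives variance $\eta$ and weight $a$, at expected cost $\tilde O(\nu^5N^{19/10}/\epsilon)$.

*Discarding rows.* The scores $\tau(m^s)$ have been computed as part of the cost. Keep term $s$ of (4) independently with probability

$$\pi_s=\min\{1,\ a\,w_s\tau(m^s)/\eta\},$$

and divide each kept term by $\pi_s$. Terms with $\pi_s=0$ vanish anyway, so the mean is unchanged. Since $\|v^s\|^2\le\tau(m^s)$, the mean squared error grows by at most

$$\frac\eta a\,\mathbb E\sum_sw_s\,r(m^s)^2\le\eta\|r\|^2 .$$

The expected number of kept terms is at most

$$\frac a\eta\,\mathbb E\sum_sw_s\tau(m^s)\le\frac{a^2N}\eta=O(\epsilon^{-1}N\log^8N).$$

Only these terms need entries of $b$. The variance is now at most $\epsilon/400$, so Proposition 3.4 and $\delta\le\nu$ complete the proof. ∎

### 3.4 Proofs: Lower Sets with Small Boxes

Here we restrict each coordinate to two random values. This turns $Qc$ into a short sum of Walsh functions supported on dyadic boxes, which can be hashed.

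*Proof of Theorem 3.2.* Put $\mu_d=(q^{(d)}_1)^2$ and $\varphi^{(d)}_a=q^{(d)}_a/q^{(d)}_1$. Let $\mu$ and $\varphi_\alpha$ be the corresponding products. For $f=r/q_{\mathbf 1}$ we have $\|r\|^2=\mathbb E_\mu f^2$ and $\langle q_\alpha,r\rangle=\mathbb E_\mu[\varphi_\alpha f]$.

**Step 1: Two values per coordinate.** Let

$$h_d=\sum_aa^{-2}\big(\varphi^{(d)}_a\big)^2\ge1,\qquad H_d=\mathbb E_{\mu_d}h_d\in[1,\pi^2/6].$$

Let $p_d(y)$ be the largest power of two not exceeding $1/h_d(y)$. Put $s_d=p_dh_d\mu_d/(2H_d)$, so that $s_d\le\mu_d/2$. Independently for each $d$, draw:

- $y_d$ from $h_d\mu_d/H_d$, and then a uniformly random dyadic interval $I_d\subseteq[0,1)$ of length $p_d(y_d)$;
- independently, $z_d$ from the distribution proportional to $\mu_d-s_d$;
- independently, a uniform color $\operatorname{col}(d)\in[k]$.

For $t\in[0,1)^k$ and $\xi\in\{\pm1\}^D$, define a row $m(t,\xi)$ by

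$$m_d(t,\xi)=\begin{cases}y_d&\text{if }t_{\operatorname{col}(d)}\in I_d\text{ and }\xi_d=1,\\ z_d&\text{otherwise.}\end{cases}$$

Fix $t$ and the colors, and let $\xi$ be uniform. The first case occurs with value $y$ with probability exactly $s_d(y)$. Hence the coordinates $m_d(t,\xi)$ are independent with distributions $\mu_d$. For $F_t(\xi)=f(m(t,\xi))$ this gives

$$\mathbb E\int\mathbb E_\xi F_t(\xi)^2\,dt=\|r\|^2 . \tag{6}$$

Let $\mathcal S$ be the family of supports of members of $\mathcal J$ whose coordinates have distinct colors. A given support $S$ belongs to $\mathcal S$ with a known probability $\chi_S\ge k!/k^k\ge e^{-k}$. For $S\in\mathcal S$, let

$$R_S=\{t:\ t_{\operatorname{col}(d)}\in I_d\text{ for all }d\in S\}.$$

This is a dyadic box of volume $v_S=\prod_{d\in S}p_d(y_d)$. Put $\xi_S=\prod_{d\in S}\xi_d$ and

$$\widehat F_t(S)=\mathbb E_\xi[\xi_SF_t(\xi)],\qquad \theta_S=v_S^{-1/2}\int_{R_S}\widehat F_t(S)\,dt .$$

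For $\alpha\in\mathcal J$ with support $S\in\mathcal S$, define

$$\omega_\alpha=\frac{2^{|S|}}{\chi_S\sqrt{v_S}}\prod_{d\in S}W_{d,\alpha_d},\qquad W_{d,a}=\frac{H_d\,\varphi^{(d)}_a(y_d)}{h_d(y_d)} .$$

If $S\notin\mathcal S$, put $\omega_\alpha=\theta_S=0$. We claim that

$$\mathbb E[\omega_\alpha\theta_S]=\langle q_\alpha,r\rangle,\qquad \sum_{\alpha\in\mathcal J:\ \operatorname{supp}\alpha=S}\omega_\alpha^2\le B^{12}. \tag{7}$$

For $t\in R_S$, averaging $2^{|S|}\xi_SF_t(\xi)$ over the signs in $S$ gives the mixed difference of $f$ between $y_d$ and $z_d$ in the coordinates $d\in S$. Averaging over the random choices for $d\notin S$ integrates those coordinates against $\mu_d$. For $a\ge2$ we have $\mathbb EW_{d,a}=\mathbb E_{\mu_d}\varphi^{(d)}_a=0$. Since $z_d$ is independent of $y_d$, every function $\psi$ satisfies

$$\mathbb E\big[W_{d,a}\,(\psi(y_d)-\psi(z_d))\big]=\mathbb E_{\mu_d}\big[\varphi^{(d)}_a\psi\big].$$

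Applying this for each $d\in S$ proves the first claim.

Next, $W_{d,a}^2\le H_d^2a^2/h_d(y_d)\le6a^2p_d(y_d)$. Thus

$$\omega_\alpha^2\le(24e^2)^kB^2\le2^{8k}B^2\le B^{10}.$$

The number of $\alpha\in\mathcal J$ with support $S$ is at most $B^2\prod_{d\in S}\sum_{a\ge2}a^{-2}\le B^2$. This proves the second claim.

**Step 2: Estimating all $\theta_S$.** Condition on Step 1. Order $\mathcal S$ by increasing $v_S$, keeping sets with the same box consecutive. For a point $t$, list the sets whose boxes contain $t$ in this order, as $S_1(t),S_2(t),\dots$. The set $S_i(t)$ has *rank* $i$ and *level* $\lfloor\log_2i\rfloor$ at $t$.

For each level $0\le\ell\le L$, draw independent uniform signs $\sigma_d$ and vectors $a_d\in\mathbb F_2^\ell$. Put $\xi^\ell_d(u)=\sigma_d(-1)^{a_d\cdot u}$ for $u\in\mathbb F_2^\ell$. The points $\xi^\ell(u)$ are uniform and pairwise independent. If $S$ has level $\ell$ at $t$, define

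$$\widetilde F_t(S)=2^{-\ell}\sum_u\xi^\ell_S(u)\,F_t(\xi^\ell(u)).$$

This has mean $\widehat F_t(S)$ and variance at most $2^{-\ell}\,\mathbb E_\xi F_t^2$. Each level contains at most $2^\ell$ sets. By Parseval's identity,

$$\Xi:=\int\sum_{S:\,t\in R_S}\widetilde F_t(S)^2\,dt\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le(L+2)\int\mathbb E_\xi F_t^2\,dt . \tag{8}$$

Start from $\tilde\theta=0$. Each $S\in\mathcal S$ independently draws a uniform point $t^S\in R_S$. Call $S$ *active* if its rank at $t^S$ is a power of two, say $2^{\ell}$. In that case, for every $S'$ of level $\ell$ at $t^S$, add

$$v_S\,v_{S'}^{-1/2}\,\widetilde F_{t^S}(S')$$

to $\tilde\theta_{S'}$. This uses the $2^\ell$ rows $m(t^S,\xi^\ell(u))$.

Condition also on the maps $\xi^\ell$. At each $t\in R_{S'}$, exactly one set contributes to $S'$, namely the first set of its level. Hence $\tilde\theta_{S'}$ has conditional mean

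$$v_{S'}^{-1/2}\int_{R_{S'}}\widetilde F_t(S')\,dt .$$

By Cauchy–Schwarz, the squares of these means sum to at most $\Xi$. The contributions of different sets $S$ are independent. Since $v_S\le v_{S'}$ whenever $S$ contributes to $S'$, their second moments also sum to at most $\Xi$. Averaging over the maps $\xi^\ell$ gives $\mathbb E\tilde\theta=\theta$ and $\mathbb E\|\tilde\theta\|^2\le2\,\mathbb E\,\Xi$.

Define $(Tr)_\alpha=\omega_\alpha\tilde\theta_{\operatorname{supp}\alpha}$. By (6)–(8), $T$ has mean $Q^\top$ and variance at most $2(L+2)B^{12}$.

**Step 3: Number of rows.** For an active set $S$, let $\ell(S)$ be its level at $t^S$. The numbers $1/v_{S_i(t)}$ are nonincreasing in $i$. For any function $\psi\ge0$ determined by Step 1, we therefore have

$$\mathbb E\sum_{S\text{ active}}2^{\ell(S)}\psi(t^S)=\mathbb E\int\psi\sum_\ell\frac{2^\ell}{v_{S_{2^\ell}(t)}}\,dt\le2\,\mathbb E\int\psi\sum_i\frac1{v_{S_i(t)}}\,dt=2\,\mathbb E\sum_{S\in\mathcal S}\psi(t^S). \tag{9}$$

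Taking $\psi=1$ shows that $T$ uses at most $2N$ rows in expectation.

**Step 4: Cost.** Let $n(t)$ be the number of distinct boxes $R_S$ that contain $t$. We claim that, given the colors and the $y_d$, every $S\in\mathcal S$ satisfies

$$\mathbb E\,n(t^S)\le1+2^k\tbinom{L+k}{k}. \tag{10}$$

A dyadic box containing $t^S$ is determined by its side lengths. Consider first the sets $S'$ with $v_{S'\setminus S}\ge2^{-L}$. There are at most $2^k$ choices for $S'\cap S$. The side lengths coming from $S'\setminus S$ are described by $k$ nonnegative integer exponents with sum at most $L$. These sets thus give at most $2^k\binom{L+k}k$ boxes.

Any other box $R_{S'}$ contains $t^S$ with probability less than $2^{-L}\le1/N$, because the intervals $I_d$ with $d\notin S$ are independent of $t^S$. This proves (10).

Since $\mathcal J$ is lower, the family of boxes is closed under replacing a side by $[0,1)$. Store the boxes in a dictionary, each with the list of its sets. To find all boxes containing $t$, start from the full cube and process the colors in turn. For each box found so far, try each interval $I_d$ of the next color that contains the corresponding coordinate of $t$. This takes time $\tilde O(D\,n(t))$. The list lengths then give the rank of $S$ at $t^S$, and a level $\ell$ can be listed in additional time $\tilde O(2^\ell)$.

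It remains to evaluate $Qc/q_{\mathbf 1}=\sum_\beta c_\beta\varphi_\beta$ at the sampled rows. Dropping the superscript $d$,

$$\varphi_a(m_d(t,\xi))=\varphi_a(z_d)+\tfrac12\big(\varphi_a(y_d)-\varphi_a(z_d)\big)\,\mathbf 1[t_{\operatorname{col}(d)}\in I_d]\,(1+\xi_d).$$

Expanding the products writes $\sum_\beta c_\beta\varphi_\beta$ as at most $3^kN$ multiples of functions $\mathbf 1_E(t)\,\xi_V$. Dyadic intervals are nested or disjoint, so each nonempty $E$ is one of the stored boxes.

For each box and each level $\ell$, substitute $\xi=\xi^\ell(u)$ and merge terms with the same frequency in $\mathbb F_2^\ell$. This leaves a list of at most $2^\ell$ Walsh coefficients. Building all these lists takes time $\tilde O(3^kN)$.

At an active point $t^S$, add the $n(t^S)$ relevant lists and apply a Walsh–Hadamard transform. This gives the required values at all $2^\ell$ rows. A second transform, applied to the normalized residual, gives all the $\widetilde F_{t^S}(S')$. Including the formation of the rows and of $q_{\mathbf 1}$ at them, the cost is $\tilde O\big(2^\ell(n(t^S)+D)\big)$.

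By (9) and (10), the expected cost of $T$ is $\tilde O\big(B^2\binom{L+k}kDN\big)$. Average $O(B^{12}L/\epsilon)$ copies and apply Proposition 3.4 with $\delta\le B$.

Finally, if $B=N^{o(1)}$, then $k=o(\log N)$. Hence $\binom{L+k}k\le\big(e(1+L/k)\big)^k=N^{o(1)}$. ∎

### 3.5 Proofs: The Barrier for Independent Rows

*Proof of Theorem 3.3.* Let $\mathcal U,\mathcal V$ be an Orthogonal Vectors instance. We may assume that the $n$ vectors in $\mathcal U$ are distinct: append an index to each of them, and zeros to each vector of $\mathcal V$.

Cut each vector into $k=\lceil\log n/\log\log n\rceil$ blocks of $O(\log\log n)$ bits. Introduce a variable $X_{j,w}$ for each block $j$ and each possible value $w$ of that block. There are $\mathrm{polylog}\,n$ variables. Put

$$f(X)=\sum_{u\in\mathcal U}\ \prod_{j=1}^kX_{j,u_j}.$$

For $v\in\mathcal V$, let $X^v_{j,w}=\mathbf 1[w\cdot v_j=0]$. Then $f(X^v)$ is the number of vectors in $\mathcal U$ orthogonal to $v$.

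Fix a prime $p$ with $10k\le p\le\mathrm{polylog}\,n$. Give each variable the factor whose rows are $(1,i)$ for $0\le i<p$. Let $\mathcal J$ consist of all divisors of the monomials of $f$, together with a copy of this set on new variables. Then $n\le N\le2^{k+1}n$ and $B=2^k=N^{o(1)}$. For a suitable $x\in\{0,1\}^N$, the entries of $Ax$ are the values of $f$.

With probability at least $1/2$, the two-step sampler picks an index from the copy. In that case the original variables are independent and uniform on $\{0,\dots,p-1\}$. Among $4N$ samples, at least $n$ are of this kind with probability $1-o(1)$. We may substitute $n$ given independent uniform points into these samples without changing their distribution. The assumed algorithm thus evaluates $f$ modulo $p$ at $n$ independent uniform points, with probability at least $0.98$, in time $n^{2-\gamma+o(1)}$.

Draw independent uniform vectors $Y^v$ over $\mathbb F_p$. For each nonzero $z\in\mathbb F_p$, the points $X^v+zY^v$, $v\in\mathcal V$, are independent and uniform. Evaluate $f$ on each of these $p-1$ batches. With probability at least $0.9$, at most one fifth of the batches contain an error.

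The polynomial $z\mapsto f(X^v+zY^v)$ has degree at most $k\le p/10$. Reed–Solomon decoding therefore recovers it, and hence $f(X^v)\bmod p$, for every $v$. Repeat $O(\log n)$ times and take majorities.

Do this for $O(\log n)$ primes whose product exceeds $n$. This determines every $f(X^v)$ in time $n^{2-\gamma+o(1)}$, for every constant $C$. ∎

## 4 Examples

**Low degree in high dimension.** For polynomial bases with positive quadrature weights, the first column of each factor is positive. Since $B\le2^\delta$, Theorem 3.2 is almost linear for every lower set of total degree $o(\log N)$, however irregular. More generally, $B\le(1+\delta/k)^k$, so it suffices that $k=o(\log N)$ and $\delta=O(\log N)$.

**Column sets that are not lower.** Suppose that the factors have orthonormal columns, as orthonormal polynomials do on a weighted Gauss grid. Let $\mathcal K$ be any set of indices with $\prod_d\alpha_d\le B$. Its lower closure has at most $B|\mathcal K|$ elements and no larger optimal residual. Solve on the closure and discard the coefficients outside $\mathcal K$. By (2), the result satisfies (1) for $\mathcal K$.

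**Large boxes.** Suppose that $D$ and all $N_d$ are $N^{o(1)}$, and that $\mathcal J$ is an arbitrary union of boxes of size $N^{\Omega(1)}$. Then Theorem 3.2 is no longer almost linear, but Theorem 3.1 gives time $\tilde O(N^{1.9+o(1)}/\epsilon)$ from $\tilde O(N/\epsilon)$ entries.

## 5 Conclusion

With correlated rows, least squares on any Kronecker lower subset with $\nu=N^{o(1)}$ can be solved in subquadratic time. The number of samples stays within polylogarithmic factors of leverage score sampling. For polynomial bases and lower sets with small boxes, the time is almost linear in the $DN$ numbers needed to list $N$ rows.

The results are asymptotic. They assume exact arithmetic, and Theorem 3.1 uses fast rectangular matrix multiplication. The powers of $\nu$, $B$ and $\log N$ have not been optimized, and we report no experiments. Theorem 3.3 concerns products with the sampled matrix, so it does not exclude every possible use of independent rows. Whether almost linear time is attainable for all lower sets remains open.
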